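# Bayesian Persuasion with Externalities: Coalitions That Toss Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian persuasion with externalities in the model of Shaki, Gan, and Kraus, where up to $d$ agents may jointly deviate from the principal's recommendation. We ask what happens when the deviating agents may agree on a *lottery* over joint actions. Public persuasion still needs few signals and has an algebraic value, although it becomes $\exists\mathbb R$-complete when $d$ is part of the input. Semi-private and private persuasion become undecidable. This holds for two agents of one type and a fixed number of worlds and actions, whether or not policies are required to be finite. Infinitely many signals can be necessary for any positive utility. Moreover, the real numbers that arise as optimal values of instances with rational data are exactly the upper semicomputable ones. The undecidability concerns exact stability. If gains of at most $\varepsilon$ are ignored, public and semi-private policies that match the optimal value can be computed in polynomial time, provided that $\varepsilon$, $d$, and the numbers of types and actions are constant.

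## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow 2011), an informed principal commits to a signaling policy in order to steer the actions of uninformed agents. If the agents deviate one at a time, she only needs to recommend actions, and her problem is a linear program (Bergemann and Morris 2016). Shaki, Gan, and Kraus (2025a), henceforth SGK, observed that recommendations are not enough when agents deviate in groups. The principal must also supply information that turns some member of each group against each deviation. SGK call these explanations blocking profiles. They also introduce a semi-private channel, in which recommendations are public and explanations are private.

The example that motivates their theory has a curious feature. Two identical agents could move together to an outcome in which one receives a prize and the other receives nothing. The principal stops them by revealing who the loser would be. But the agents could toss a coin for the two roles, and then no information would stop them. The model does not allow this, although it allows the principal to assign roles by lottery.

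We therefore ask whether a revelation principle survives when coalitions may randomize. There is reason to expect one. Lotteries make the set of deviations convex. Furthermore, a coalition with a coin is stronger than a coalition limited to pure deviations and weaker than one with side payments, and in both of these cases semi-private persuasion is a finite linear program. We show that the case in between is undecidable.

### Contributions and Technical Novelties

Call a policy *coin-proof* if no coalition of at most $d$ agents has a lottery that strictly benefits all its members. Our results are as follows.

- **Public persuasion.** It suffices to use $|\Omega|+1$ signals, where $\Omega$ is the set of worlds, and the optimal value is algebraic. When $d$ is part of the input, comparing the value with a threshold is $\exists\mathbb R$-complete for two types and five actions.

- **Semi-private and private persuasion.** For two agents of one type and a fixed number of worlds and actions, it is undecidable whether the value is $0$ or $1$. Some of these instances have value $1$ although every finite policy yields $0$. Restricting the principal to finite policies leaves the problem undecidable, and no computable function bounds the number of signals she needs.

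- **The possible values.** A real number is the semi-private, or private, value of an instance with rational data if and only if it is the infimum of a computable sequence of rationals. In particular, there is a single symmetric two-agent instance whose value is an uncomputable number.

- **Approximate stability.** For constant $d$ and constant numbers of types and actions, we match the optimal value with a policy under which no coalition can give all its members a gain above $\varepsilon$. The running time is polynomial in the input size and $1/\varepsilon$ in the public case. It is polynomial for each fixed $\varepsilon$ in the semi-private case.

The main obstacle to the negative results is convexity. By the minimax theorem, a pair of agents has no profitable lottery exactly when, at some exchange rate between their utilities, no joint action has positive total gain. All deviations share this one rate, so we cannot impose separate conditions of the form "agent 1 objects or agent 2 objects." If the rate were constant, averaging would eliminate the explanations altogether.

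We force the rate to vary with the agents' beliefs, in such a way that one agent's posterior is effectively size-biased. An argument in the style of the agreement theorem then shows that a conditional variance vanishes. As a result, each agent must learn a discrete label exactly. The labels serve as the control states of a machine, and the remaining posterior odds serve as its registers.

### Motivating Examples

Randomization is often available where payments are not. Two drivers who would jointly benefit from ignoring a navigation app can toss a coin to decide who takes the slow road. Committee members who may not pay one another can draw lots to decide who casts an unpopular vote. A principal who relies on telling one of them "you would be the loser" has no protection against such agreements.

### Related Work

The closest work is SGK, who give linear programming formulations for pure deviations and prove NP-hardness when $d$ is part of the input. Shaki, Gan, and Kraus (2025b) study the analogous problem for blocking pairs in matching markets. We use SGK's model and their device of permuting agents within types, but our proofs do not depend on their theorems. Other hardness results for persuasion (Bhaskar et al. 2016; Dughmi and Xu 2017) concern decidable problems. We know of no earlier undecidability result for one-shot persuasion with explicitly listed worlds, actions, and utilities.

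Correlated deviations by coalitions are standard in game theory (Aumann 1959; Moreno and Wooders 1996). Bloch and Dutta (2009) consider coalitions that form after the recommendations arrive and share information, whereas ours, like SGK's, share none. For complete-information games, Liu, Farina, and Ozdaglar (2026) prove NP-hardness for ex ante randomized coalitional deviations. Berthelsen and Hansen (2022) prove that the existence of a strong Nash equilibrium is $\exists\mathbb R$-complete.

Arieli et al. (2021) show that the set of feasible joint distributions of two posteriors has extreme points with infinite support. In our results, infinite support is forced by a finite game. Our construction draws on several classical ideas: endogenous utility weights (Shapley 1969), the agreement theorem (Aumann 1976), the chain of overlapping information sets in the electronic mail game (Rubinstein 1989), and the simulation of machines by piecewise affine maps (Koiran, Cosnard, and Garzon 1994).

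## 2 The Problem

An instance has a finite set $\Omega$ of worlds with prior $\mu$, agents $N=\{1,\dots,n\}$ partitioned into types $\mathcal T$, a finite action set $A$, and a bound $d$ on the size of coalitions. The *profile* $\rho_{\mathbf a}$ of a joint action $\mathbf a\in A^n$ counts the agents of each *subtype* $(T,a)\in\mathcal T\times A$. An agent $i\in T$ has utility $u_i(\mathbf a\mid\omega)=u_T(a_i,\rho_{\mathbf a}\mid\omega)$, and the principal has utility $u_0(\rho_{\mathbf a}\mid\omega)$. All data are rational and are given as tables.

### The Principal's Policy

A policy maps each world to a distribution over signals $(\mathbf a,\mathbf g)$. Here $a_i$ is the action recommended to agent $i$, and $g_i$ is an additional message. Agent $i$ observes

- $s_i=(\mathbf a,\mathbf g)$ in public persuasion,
- $s_i=(\mathbf a,g_i)$ in semi-private persuasion, and
- $s_i=(a_i,g_i)$ in private persuasion.

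Messages may range over any standard Borel space. A policy is *finite* if it uses finitely many signals. The utility of a policy is $\mathbb E\,u_0(\rho_{\mathbf a}\mid\omega)$.

### Agents' Beliefs and Coin-Proofness

A *deviation* is a pair $\delta=(C,\mathbf a')$, where $C\subseteq N$, $1\le|C|\le d$, and $\mathbf a'\in A^C$. Let $\mathbf a\oplus\mathbf a'$ be $\mathbf a$ with the actions of $C$ replaced by $\mathbf a'$. The gain and the expected gain of a member $i\in C$ are

$$h_i^\delta(\mathbf a,\omega)=u_i(\mathbf a\oplus\mathbf a'\mid\omega)-u_i(\mathbf a\mid\omega),\qquad v_i^\delta=\mathbb E[h_i^\delta\mid s_i].$$

A policy is *stable* in the sense of SGK if, almost surely, every deviation has a member with $v_i^\delta\le0$. We let the coalition commit to a lottery instead. For an array $v=(v_i^\delta)$, define

$$\Gamma(v)=\max_{1\le|C|\le d}\ \max_{\pi\in\Delta(A^C)}\ \min_{i\in C}\ \sum_{\mathbf a'\in A^C}\pi(\mathbf a')\,v_i^{(C,\mathbf a')}.$$

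The function $\Gamma$ is monotone, and it is $1$-Lipschitz in the maximum norm.

**Definition 1 (Coin-proof policy).** A policy is *$\varepsilon$-coin-proof* if $\Gamma(v)\le\varepsilon$ almost surely. It is *coin-proof* if this holds with $\varepsilon=0$.

A profitable lottery remains profitable after a small perturbation, so finitely many tosses of a fair coin are all that a coalition needs. We write $\mathrm{OPT}^{\rm pub}$, $\mathrm{OPT}^{\rm sem}$, and $\mathrm{OPT}^{\rm prv}$ for the supremum utility of coin-proof policies in the three modes. The value is $-\infty$ if there is no such policy.

Applying the minimax theorem to each coalition gives the following criterion.

**Lemma 2.1.** *We have $\Gamma(v)\le0$ if and only if every coalition $C$ with $1\le|C|\le d$ has nonnegative weights $(\lambda_i)_{i\in C}$, not all zero, such that $\sum_{i\in C}\lambda_iv_i^{(C,\mathbf a')}\le0$ for all $\mathbf a'\in A^C$.*

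Requiring the weights to be equal gives *stability against side payments*. This implies coin-proofness, which in turn implies stability. Both neighboring notions are well behaved. (Proofs are in the appendix.)

**Proposition 2.2.** *(a) In each mode, the best stable policy is given by a finite, computable linear program. (b) Against side payments, public and semi-private policies need no additional messages. For constant $|\mathcal T|$ and $|A|$ and arbitrary $d$, the best such policy can be computed in polynomial time.*

### An Example

SGK's example has two equally likely worlds, two agents of one type, and $d=2$. If both agents play $a_1$, each receives $1$, and so does the principal. Otherwise the principal receives $0$. If they play $a_2$ and $a_3$, one receives $10$ and the other $0$, and the world determines which action wins. All other joint actions give both agents $-1$.

Revealing the world makes $(a_1,a_1)$ stable. However, a fair lottery between $(a_2,a_3)$ and $(a_3,a_2)$ gives each agent $5$ in each world. Hence no coin-proof policy recommends $(a_1,a_1)$ with positive probability. Recommending $(a_2,a_3)$ without information is coin-proof, so the value falls from $1$ to $0$ in all three modes.

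## 3 Public Persuasion

### Revelation Principle for Public Persuasion

Under a public policy all agents have the same posterior, and the weights of Lemma 2.1 play the role of a blocking profile. There is a continuum of possible weights. However, each signal can be checked separately, so the usual concavification argument applies.

**Theorem 3.1.** *If a coin-proof public policy exists, then an optimal one uses at most $|\Omega|+1$ signals, and $\mathrm{OPT}^{\rm pub}$ is algebraic.*

### Computing an Optimal Public Policy

The inequalities of Lemma 2.1 are bilinear in the weights and the posterior. A coalition can therefore test a quadratic equation, and different coalitions can test different equations.

**Theorem 3.2.** *For constant $|\mathcal T|$ and $|A|$, with $d$ and a rational $t$ in the input, deciding whether $\mathrm{OPT}^{\rm pub}\ge t$ is in $\exists\mathbb R$. It is $\exists\mathbb R$-complete for two types and five actions.*

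## 4 Semi-private and Private Persuasion

With private messages, signals can no longer be checked separately. A message of agent 1 must be compatible with each message of agent 2 that may accompany it. Those must be compatible with further messages of agent 1, and so on. We show that such a chain can carry out any computation.

### Representing Computations

**Definition 2 (Polyhedral automaton).** A *polyhedral automaton* $M$ with $r\ge1$ registers is a finite directed graph $(Q,E)$ with a start state $q^0$ and a polytope $R_e\subseteq[0,1]^r\times[0,1]^r$ for each edge $e$. Each polytope is given by weak rational linear inequalities, including those of the cube.

A *run* is an infinite sequence of configurations $(q^k,z^k)_{k\ge0}$ beginning at the start state, such that $e=(q^k,q^{k+1})\in E$ and $(z^k,z^{k+1})\in R_e$ for every $k$. Its *score* is $z^0_1$. We let $\operatorname{val}(M)$ be the supremum of the scores, or $0$ if there is no run.

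**Theorem 4.1.** *From a polyhedral automaton $M$, one can compute an instance with two agents of one type and $d=2$ such that*

$$\mathrm{OPT}^{\rm sem}=\mathrm{OPT}^{\rm prv}=\operatorname{val}(M).$$

*The numbers of worlds and actions depend only on the graph of $M$, on $r$, and on the numbers of inequalities.*

### The Construction

We first let the state record the time modulo $4$, and we add a fresh copy of the start state. This preserves the runs and their scores. It does not decrease the number of distinct configurations on a run, and it keeps this number finite if it was finite. We may thus assume the following:

- $Q$ is partitioned into $Q_1\ni q^0$ and $Q_2$, and every edge joins the two parts.
- No two edges have the same pair of endpoints.
- No edge enters $q^0$.

Let $c=1/(r+4)$. Identify the states with distinct integers that are at least $2/c$, so that every state in $Q_1$ exceeds every state in $Q_2$. Let $K$ be the largest state.

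**Worlds.** Let

$$\Omega=\big(Q\times\{0,\dots,r\}\big)\sqcup E.$$

We call $(q,0)$ the *anchor* of $q$. The anchor of $q^0$ has prior probability $\theta=1/(2|\Omega|-1)$, and every other world has prior probability $2\theta$.

Each world has two *labels*. We set $\ell_1(q,j)=\ell_2(q,j)=q$, and for an edge $e$ we let $\ell_i(e)$ be its endpoint in $Q_i$. Thus $\ell_1\ge\ell_2$ everywhere. Let $\chi$ be the indicator of the set of anchors, and let $\ell$ denote the common label on anchors. Put $\kappa_1(q)=1$ and $\kappa_2(q)=q$.

**Tests.** An *offer* is a pair $f=(f_1,f_2)$ of functions on $\Omega$. These will be the agents' gains from a joint deviation. The following offers are called *tests*.

- **(T1)** The offers $(\chi,-\chi\ell)$ and $(-\chi,\chi\ell)$.
- **(T2)** For each $i\in\{1,2\}$ and $q\in Q$, the offer with $f_i=c\,\mathbf 1[\ell_i=q]-\mathbf 1_{(q,0)}$ and $f_{3-i}=0$.
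- **(T3)** The offer $(-\chi\ell,\chi\ell^2)$.
- **(T4)** For each $i$ and $q\in Q_i$, the offer with $f_i=\mathbf 1_{(q,0)}-\mathbf 1_{\mathrm{Out}(q)}$ and $f_{3-i}=0$. Here $\mathrm{Out}(q)$ is the set of edges leaving $q$.
- **(T5)** One offer for each edge $e$ and each inequality of $R_e$. Write the inequality as $\varphi_1(z^{(1)})+\varphi_2(z^{(2)})\le0$, where $z^{(i)}$ is the register vector at the endpoint $\ell_i(e)$ and $\varphi_i(z)=\varphi_{i0}+\sum_{j=1}^r\varphi_{ij}z_j$. Scale it so that $\sum_{i,j}|\varphi_{ij}|\le1$. The offer is
$$f_i=\kappa_i(\ell_i(e))\sum_{j=0}^r\varphi_{ij}\,\mathbf 1_{(\ell_i(e),j)}\;-\sum_{q\ne\ell_i(e)}\kappa_i(q)\,\mathbf 1_{(q,0)}\qquad(i=1,2).$$

All tests are bounded in absolute value by $H=K^2$. Let $B=4HK/c$. We add two offers that are not tests: the *status quo* $\mathsf o=(0,0)$ and the *exit* $\mathsf x=(H,-B)$.

**Actions and utilities.** There are two actions $(f,1)$ and $(f,2)$ for each offer $f$, and one further action $*$. Both agents have the following utility function.

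| Own action | Other's action | Utility in world $\omega$ |
|---|---|---|
| $(f,1)$ | $(f,2)$ | $3H+f_1(\omega)$ |
| $(f,2)$ | $(f,1)$ | $f_2(\omega)$ |
| $*$ | $(\mathsf o,2)$ | $3H$ |
| $*$ | $(\mathsf o,1)$ | $0$ |
| $(\mathsf o,i)$ | anything but $(\mathsf o,3-i)$ | $-B-1$ |
| all other cases | | $-B$ |

The principal receives $1/\theta$ if the world is $(q^0,1)$ and the agents play $(\mathsf o,1)$ and $(\mathsf o,2)$, in either order. Otherwise she receives $0$.

Intuitively, (T1) fixes the exchange rate, and (T2) and (T3) force agent $i$ to know $\ell_i$. His odds of $(q,j)$ against $(q,0)$ then define a configuration. By (T4), an agent whose label is one of his own states must consider an outgoing edge possible. By (T5), on that edge the other agent holds a successor configuration. The action $*$ handles private persuasion, because it forces an agent who is recommended the status quo to be certain of the other's action.

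Theorem 4.1 follows from the next two lemmas, each of which holds in both modes.

**Lemma 4.2.** *Always recommending the exit is coin-proof. For every run of $M$, there is a coin-proof policy whose utility is the score of the run. The policy is finite if the run has finitely many distinct configurations.*

**Lemma 4.3.** *Every coin-proof policy has utility at most $\operatorname{val}(M)$. If one with $S<\infty$ signals has positive utility, then $M$ has a run with at most $2S$ distinct configurations.*

### Failure of the Revelation Principle

Polyhedral automata can simulate counter machines. This rules out any revelation principle with a computable finite signal space.

**Theorem 4.4.** *There is a constant $k_0$ such that the following hold, in both semi-private and private persuasion, for instances with two agents of one type, $d=2$, and $|\Omega|,|A|\le k_0$.*

1. *It is undecidable whether the value is $0$ or $1$, given that it is one of the two.*
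2. *There are instances of value $1$ in which every finite coin-proof policy has utility $0$.*
3. *It is undecidable whether the best utility of a finite coin-proof policy is $0$ or $1$, given that it is one of the two. When it is $1$, the number of signals needed for positive utility is not bounded by any computable function of the instance.*

We can also identify the possible values. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Theorem 4.5.** *A real number equals $\mathrm{OPT}^{\rm sem}$ for some instance if and only if it is upper semicomputable. The same holds for $\mathrm{OPT}^{\rm prv}$. Every such number is realized with two agents of one type and $d=2$.*

One such number is $1-\sum_{x\in\mathcal H}4^{-x}$, where $\mathcal H\subseteq\{1,2,\dots\}$ is the halting set. No algorithm approximates the value of the corresponding instance to arbitrary precision.

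## 5 Computing Approximately Coin-Proof Policies

A finite signal space suffices if small gains are ignored. In this section the agents' utilities are scaled to $[0,1]$, which does not affect exact coin-proofness.

For an integer $m\ge1$, let the message $g_i$ list a number $g_i^\delta\in[-1,1]\cap\frac1m\mathbb Z$ for each deviation $\delta$ involving $i$. The number is a promise that his expected gain is at most $g_i^\delta$. The program $\mathrm{LP}_m$ has a variable $x(\omega,\mathbf a,\mathbf g)\ge0$ for each $\omega$, $\mathbf a$, and $\mathbf g$ with $\Gamma(\mathbf g)\le1/m$:

$$\max\ \sum_{\omega,\mathbf a,\mathbf g}x(\omega,\mathbf a,\mathbf g)\,u_0(\rho_{\mathbf a}\mid\omega).$$

The constraints are $\sum_{\mathbf a,\mathbf g}x(\omega,\mathbf a,\mathbf g)=\mu(\omega)$ for each $\omega$ and, for each agent $i$, observation $s_i$, and deviation $\delta$ involving $i$,

$$\sum_\omega\ \sum_{(\mathbf a,\mathbf g)\text{ yielding }s_i}x(\omega,\mathbf a,\mathbf g)\,\big(h_i^\delta(\mathbf a,\omega)-g_i^\delta\big)\le0.\tag{1}$$

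Let $W_m$ be its value, with $W_m=-\infty$ if it is infeasible.

**Theorem 5.1.** *In each mode, every feasible solution of $\mathrm{LP}_m$ is a $\frac1m$-coin-proof policy, and $\mathrm{OPT}=\inf_mW_m$. If a coin-proof policy exists, then an optimal one exists.*

Thus $\mathrm{OPT}<t$ always has a finite certificate. Together with the reduction behind Theorem 4.4, this shows that deciding whether $\mathrm{OPT}\ge t$ is $\Pi^0_1$-complete in the semi-private and private modes.

In the public and semi-private modes, agent types make the program small.

**Theorem 5.2.** *Let $d$, $|\mathcal T|$, and $|A|$ be constant, and let the agents' utilities lie in $[0,1]$. Given a rational $\varepsilon>0$, one can either compute an $\varepsilon$-coin-proof policy with utility at least $\mathrm{OPT}$ or correctly report that no coin-proof policy exists. For public persuasion, the time is polynomial in the input size and $1/\varepsilon$. For semi-private persuasion, it is polynomial in the input size for each fixed $\varepsilon$.*

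## 6 Conclusion

Allowing coalitions to randomize separates public from private explanations. Public persuasion remains a finite-dimensional problem, whereas semi-private and private persuasion can express arbitrary computation with two identical agents. Our construction uses exact indifferences, and Theorem 5.1 shows that any fixed tolerance restores a finite signal space.

Two questions remain open. We have not tried to minimize the number of worlds, and we do not know whether the problem is decidable with two. We also do not know whether the semi-private algorithm can be made polynomial in $1/\varepsilon$.

## Appendix: Omitted Proofs

Given a joint action, the *pattern* of a deviation counts its members by type, old action, and new action. A member's gain $h_i^\delta$ depends only on the world, the profile, the pattern, his subtype, and his new action. For $p\in\Delta(\Omega)$ and a function $f$ on $\Omega$, we write $p(f)=\sum_\omega p(\omega)f(\omega)$.

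### A.1 Proofs in Section 2

**Proof of Proposition 2.2.** (a) Given a stable policy, replace $g_i$ by the list of deviations $\delta$ with $v_i^\delta\le0$. In each mode, an agent's new observation is a function of his old one, so the listed deviations still have nonpositive expected gain. Every deviation is listed by one of its members. Conversely, these two properties imply stability. The first is linear in the policy, and the second restricts its support to an explicit finite set.

(b) In both modes $\mathbf a$ is a function of each $s_i$. Taking the expectation of $\sum_{i\in C}v_i^\delta\le0$ conditional on $\mathbf a$ gives $\sum_{i\in C}\mathbb E[h_i^\delta\mid\mathbf a]\le0$, so $\mathbf g$ can be dropped. Joint actions with the same profile impose the same linear constraints on the posterior, so they can be merged. The resulting program has a variable for each world and profile, and a stability constraint for each profile and pattern. Its size is polynomial for constant $|\mathcal T|$ and $|A|$. ∎

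### A.2 Proofs in Section 3

**Proof of Theorem 3.1.** Let $Z$ be the set of points $\big(p,\,p(u_0(\rho_{\mathbf a}\mid\cdot))\big)$ such that $\mathbf a$ satisfies $\Gamma\le0$ under the common posterior $p$. Since $\Gamma$ is continuous, $Z$ is a compact subset of an affine space of dimension $|\Omega|$.

If a coin-proof public policy has utility $t$, then $(\mu,t)$ is the mean of a random point of $Z$, so it lies in the compact set $\operatorname{conv}Z$. Conversely, suppose $(\mu,t)=\sum_kw_k(p_k,t_k)$ is a convex combination of points of $Z$. Let signal $k$ recommend the corresponding joint action and occur jointly with $\omega$ with probability $w_kp_k(\omega)$. This is a coin-proof policy with utility $t$.

Hence the optimum is attained, and by Carathéodory's theorem $|\Omega|+1$ signals suffice. The optimum is then first-order definable over the reals with rational parameters. It is algebraic by the Tarski–Seidenberg theorem. ∎

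**Proof of Theorem 3.2.** *Membership.* Introduce variables for the probabilities, posteriors, and utilities of $|\Omega|+1$ signals. For each signal, take a disjunction over the polynomially many profiles. The normalized weights satisfying Lemma 2.1 for a coalition form a convex set that is invariant under permutations within subtypes. They may therefore be taken constant on subtypes. So we need one weight vector for each composition of a coalition by subtypes, and one inequality for each pattern. The resulting existential formula has polynomial size.

*Hardness.* The following problem is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek, and Miltzow 2018): given equations of the forms $x_a=1$, $x_a+x_b=x_e$, and $x_ax_b=1$, decide whether they have a solution in $[1/2,2]^m$.

Take worlds $\{0,\dots,m\}$ with the uniform prior. A posterior $p$ will encode $x_j=p_j/p_0$. We impose the constraints $p_0\le2p_j$ and $p_j\le2p_0$ for $j\ge1$, which force $p_0>0$. The equations become $p_a=p_0$, $p_a+p_b=p_e$, and $p_ap_b=p_0^2$. Write each linear equation as two inequalities, and number all the constraints $1,\dots,L$.

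Assign at most four offers to each constraint. An inequality $p(f)\le0$ receives the offer $(f,f)$. An equation $p_ap_b=p_0^2$ receives $\pm(\mathbf 1_a,-\mathbf 1_0)$ and $\pm(\mathbf 1_0,-\mathbf 1_b)$. Say that $p$ *passes* a constraint if some nonzero $\lambda\ge0$ satisfies $\lambda_1p(f_1)+\lambda_2p(f_2)\le0$ for all of its offers.

Passing a linear constraint is the same as satisfying it. Passing a quadratic constraint means that $\lambda_1p_a=\lambda_2p_0$ and $\lambda_1p_0=\lambda_2p_b$. For positive $p$, this is possible exactly when $p_ap_b=p_0^2$. So some posterior passes all constraints if and only if the system is solvable.

Let $d=L+1$, let each of two types have $d$ agents, and let $A=\{0,\dots,4\}$. The agents' utilities are as follows.

- Suppose exactly $j\in\{1,\dots,L\}$ agents of type 1 and $d-j$ agents of type 2 play an action $k\ge1$, and all others play $0$. If constraint $j$ has a $k$th offer $f$, every agent of type $i$ receives $f_i(\omega)$.
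- If all $2d$ agents play $1$, each receives $3$.
- In all other cases, each agent receives $0$.

The principal receives $1$ if everyone plays $0$, and $0$ otherwise.

From the all-$0$ profile, a coalition of composition $(j,d-j)$ with $1\le j\le L$ can reach only the offers of constraint $j$ and profiles with zero gain. Other coalitions can reach only profiles with zero gain. By Lemma 2.1, the all-$0$ profile is coin-proof at $p$ exactly when $p$ passes all constraints. The all-$1$ profile is coin-proof at every posterior, since it gives everyone the largest utility in the game.

If the system is unsolvable, the value is therefore $0$. If $p$ encodes a solution, recommend all-$0$ with probability $p(\omega)$ in world $\omega$, and all-$1$ otherwise. This policy is coin-proof and has utility $1/(m+1)$. ∎

### A.3 Proofs in Section 4

For posteriors $p_1,p_2$ that give the anchors positive probability, define

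$$\Phi(f)=\frac{p_1(f_1)}{p_1(\chi)}+\frac{p_2(f_2)}{p_2(\chi\ell)}.$$

Say that $p_i$ *holds the configuration* $(q,z)$ if it is concentrated on $\{\ell_i=q\}$, if $p_i(q,0)>0$, and if $p_i(q,j)=z_j\,p_i(q,0)$ for $j=1,\dots,r$. In that case the $i$th denominator of $\Phi$ is $\kappa_i(q)\,p_i(q,0)$. Hence, for a test (T5) belonging to an edge $e$,

$$\text{the }i\text{th term of }\Phi(f)=\begin{cases}\varphi_i(z)&\text{if }q=\ell_i(e),\\-1&\text{otherwise.}\end{cases}\tag{2}$$

**Proof of Lemma 4.2.** We use only the recommendations $((\mathsf o,1),(\mathsf o,2))$ and $((\mathsf x,1),(\mathsf x,2))$. Each agent can infer the joint action from his own, so the two modes coincide.

The exit is coin-proof under all beliefs. Agent 1 receives $4H$, the largest utility in the game, so he joins no deviation. Agent 2 receives $-B$ and cannot obtain more on his own.

*The policy.* Let $\gamma^k=(q^k,z^k)$ be a run. Put $w_k=\theta2^{-k}$ and $z^k_0=1$. For each $k$, recommend the status quo in the following events, whose probabilities are unconditional.

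- With probability $w_kz^k_j$, the world is $(q^k,j)$ and both agents receive the message $\gamma^k$. Here $j=0,\dots,r$.
- With probability $w_k$, the world is the edge $(q^k,q^{k+1})$. The agent $i$ with $q^k\in Q_i$ receives $\gamma^k$, and the other agent receives $\gamma^{k+1}$.

Each world is assigned probability at most $\sum_kw_k=2\theta$. The anchor of $q^0$ is assigned exactly $\theta$, because $q^0$ is never revisited. So the assignment fits within the prior, and we recommend the exit with the remaining probability. The principal's utility is $w_0z^0_1/\theta=z^0_1$. The policy is finite if there are finitely many configurations.

*The posteriors.* Suppose agent $i$ receives $\gamma=(q,z)$, and let $W=\sum_{k:\gamma^k=\gamma}w_k$. Jointly with this message, the anchor of $q$ has probability $W$, and $(q,j)$ has probability $Wz_j$. If $q\in Q_i$, the edges leaving $q$ also have total probability $W$, and those entering $q$ have total probability at most $2W$. No other world occurs with this message. Hence $p_i$ holds $(q,z)$, and $p_i(q,0)\ge1/(r+4)=c$.

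*The tests.* Fix a status quo signal, and let $\omega$ be a world in which it is sent with positive probability. Use the weights

$$\lambda_1=\frac1{p_1(\chi)}\in[1,1/c],\qquad\lambda_2=\frac1{p_2(\chi\ell)}\in[1/K,1/2].$$

The weighted gain from deviating to $((f,1),(f,2))$ is $\Phi(f)$. It is nonpositive for every test:

- For (T1), $\Phi(f)=\pm(1-1)=0$.
- For (T2) and (T4), the description of the posteriors gives $p_i(f_i)\le0$.
- For (T3), $\Phi(f)=-\ell_1(\omega)+\ell_2(\omega)\le0$.
- For (T5), suppose first that $\ell_i(\omega)=\ell_i(e)$ for both $i$. Then $\omega=e$, and the agents hold consecutive configurations of the run along $e$. By (2), $\Phi(f)\le0$. Otherwise one term of $\Phi(f)$ is $-1$, and the other is at most $1$.

*Other deviations.* Suppose the agents deviate to $((f,2),(f,1))$, where $f$ is a test or the status quo. Agent 1 gains at most $-2H$, and agent 2 gains at most $4H$. Since $\lambda_2\le\lambda_1/2$, the weighted gain is nonpositive.

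Every remaining joint action, other than the recommended one, gives one of the agents at most $-B$ in every world. His gain is at most $-B$, and the other's is at most $4H$. The weighted gain is at most $-B/K+4H/c=0$.

Finally, a unilateral deviation to $*$ gains nothing, and every other unilateral change loses. By Lemma 2.1, the policy is coin-proof. ∎

**Proof of Lemma 4.3.** Fix a coin-proof policy, and let $F$ be the event $\mathbf a=((\mathsf o,1),(\mathsf o,2))$. We analyze $F$, assuming that it has positive probability. The event with the two actions interchanged is handled by renaming the agents.

*Step 1: the agents know when $F$ occurs.* This is immediate in the semi-private mode. For the private mode, note that $*$ does exactly as well as $(\mathsf o,i)$ against $(\mathsf o,3-i)$, and strictly better against every other action. An agent who is recommended $(\mathsf o,i)$ must therefore be certain that the other is recommended $(\mathsf o,3-i)$.

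So in both modes $F$ is determined by each $s_i$, up to a null set. Let $\mathbb P_F=\mathbb P(\cdot\mid F)$. On $F$, the posterior $p_i$ of agent $i$ is the conditional law of $\omega$ given $s_i$ under $\mathbb P_F$. His expected gain from the deviation $((f,1),(f,2))$ is $p_i(f_i)$.

*Step 2: the exchange rate.* By Lemma 2.1, $\mathbb P_F$-almost surely there is a nonzero $\lambda\ge0$ with $\lambda_1p_1(f_1)+\lambda_2p_2(f_2)\le0$ for all tests. If $\lambda_i>0$, then summing (T2) over $q$ gives $p_i(\chi)\ge c$, and so also $p_i(\chi\ell)>0$. By (T1),

$$\lambda_1p_1(\chi)=\lambda_2p_2(\chi\ell).$$

One side is positive, so both weights are positive and their ratio is determined. Hence, $\mathbb P_F$-almost surely,

$$p_1(\chi),\,p_2(\chi)\ge c\qquad\text{and}\qquad\Phi(f)\le0\ \text{ for every test }f.\tag{3}$$

*Step 3: each agent knows his label.* Let $\mathbb P^*=\mathbb P_F(\cdot\mid\chi=1)$, and define

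$$X_i=\mathbb E^*[\ell\mid s_i]=\frac{p_i(\chi\ell)}{p_i(\chi)}>0.$$

Applying (3) to (T3) gives

$$X_1\ \ge\ \frac{\mathbb E^*[\ell^2\mid s_2]}{X_2}\ =\ X_2+\frac{\operatorname{Var}^*(\ell\mid s_2)}{X_2}.$$

But $\mathbb E^*X_1=\mathbb E^*\ell=\mathbb E^*X_2$. So, $\mathbb P^*$-almost surely, the variance vanishes and $X_1=X_2$. This gives $X_1=X_2=\ell$. Since $X_i$ is a function of $s_i$, each $p_i$ gives positive probability to exactly one anchor, $\mathbb P^*$-almost surely.

The law of $s_i$ under $\mathbb P^*$ has the positive density $p_i(\chi)/\mathbb P_F(\chi=1)$ with respect to its law under $\mathbb P_F$. So the last conclusion also holds $\mathbb P_F$-almost surely. By (T2), $p_i(\ell_i=q)=0$ whenever $p_i(q,0)=0$. Hence $p_i$ is concentrated on one value of $\ell_i$, which is almost surely the true one. In other words, $p_i$ holds a configuration with state $\ell_i(\omega)$.

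*Step 4: extracting a run.* We first discard null sets, which is unnecessary for countable policies. Fix regular conditional distributions $\mathbb P_F(\cdot\mid s_i)$, and take $p_i$ to be their marginals on $\Omega$. Let $G_0$ be a Borel set of triples $(\omega,s_1,s_2)$ of full measure on which three things hold: (3), the conclusion of Step 3, and the property that each $\mathbb P_F(\cdot\mid s_i)$ is carried by triples with that value of $s_i$.

Let $G_{k+1}$ consist of the triples in $G_k$ with $\mathbb P_F(G_k\mid s_1)=\mathbb P_F(G_k\mid s_2)=1$. Then $G=\bigcap_kG_k$ has full measure, and $\mathbb P_F(G\mid s_i)=1$ for both observations of every triple in $G$. For a finite policy, we simply take $G$ to be the support.

Suppose that $s_i$ appears in $G$ and that its posterior holds $(q,z)$ with $q\in Q_i$. By (3) and (T4),

$$p_i(\mathrm{Out}(q))\ge p_i(q,0)>0.$$

So $G$ contains a triple with the same $s_i$ whose world is an edge $e=(q,q')$. In that triple, the other agent holds a configuration $(q',z')$ with $q'\in Q_{3-i}$. By (2) and (3), the pair $(z,z')$ satisfies every inequality of $R_e$. We can now repeat the argument with the other agent, and continue forever. Thus every configuration $(q^0,z)$ that agent 1 holds in $G$ begins a run, all of whose configurations are held in $G$.

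*Step 5: the utility.* On $G$ we have $p_1(q^0,1)\le\operatorname{val}(M)\,p_1(q^0,0)$. This follows from Step 4 if the label of agent 1 is $q^0$, and otherwise both sides are zero. Taking expectations gives

$$\mathbb P\big(F,\ \omega=(q^0,1)\big)\le\operatorname{val}(M)\;\mathbb P\big(F,\ \omega=(q^0,0)\big).$$

Add the same inequality for the interchanged event, and divide by $\theta=\mu(q^0,0)$. The principal's utility is at most $\operatorname{val}(M)$.

If the utility is positive, then for one of the two events the label $q^0$ occurs with positive probability, and Step 4 yields a run. Each signal determines two posteriors, so a policy with $S$ signals yields a run with at most $2S$ distinct configurations. ∎

**Proof of Theorem 4.4.** A counter machine has finitely many counters and instructions, and a halting state. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. We may assume that the two branches of a test lead to different instructions. There is a fixed counter machine $U$ for which halting is $\Sigma^0_1$-complete, when it is started with an input $x$ in its first counter and zero in the others (Minsky 1967).

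We build an automaton $M_x$ whose states are the instructions of $U$, the halting state, and a new start state. A counter with value $k$ is stored in a register as $2^{-k}$. The edges impose the following conditions on the affected register:

- An increment requires $z'_j=z_j/2$.
- The zero branch of a test requires $z_j=z'_j=1$.
- The decrement branch requires $z'_j=2z_j$. This is impossible when the counter is zero, since $z'_j\le1$.

Other counters are copied. An additional register $z_1$ serves as a clock and is halved by every instruction. The edge leaving the start state requires $z=(1,\dots,1)$, sets $z'_1=1$, and loads the initial counters. Only the coefficient $2^{-x}$ on this edge depends on $x$. So the instances given by Theorem 4.1 have bounded numbers of worlds and actions.

In $M_x$ the halting state has no outgoing edge. Thus $\operatorname{val}(M_x)=1$ if $U$ runs forever on $x$, and $\operatorname{val}(M_x)=0$ otherwise. This proves part 1.

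Let $M'_x$ be $M_x$ with a loop $z'=z$ at the halting state. It has exactly one run, which has score $1$. If $U$ runs forever, the clock gives the run infinitely many distinct configurations. By Lemma 4.3, every finite coin-proof policy then has utility $0$. This proves part 2.

If $U$ halts after $t$ steps, the run has finitely many distinct configurations, and at least $t$ of them. By Lemma 4.2, a finite coin-proof policy has utility $1$. By Lemma 4.3, positive utility requires at least $t/2$ signals. So either a decision procedure or a computable bound on the number of signals would decide halting. This proves part 3. ∎

**Proof of Theorem 4.5.** A finite value is upper semicomputable by Theorem 5.1, whose proof does not use this section.

Conversely, let $\xi$ be upper semicomputable. Adding an integer to the principal's utility shifts the value by that integer, so we may assume $\xi\in[0,1]$. The set

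$$D=\{(m,k)\in\mathbb N^2:\ \xi<m2^{-k}\le1\}$$

is recursively enumerable. Take a counter machine that runs forever and calls a subroutine on exactly the pairs in $D$, passing $m$ and $k$ in two scratch counters. Simulate it as in the previous proof, without the clock. The register $z_1$ is now unconstrained at the start and is copied on every edge.

The subroutine uses two further registers $y$ and $\tilde y$. It sets $y=1$ and $\tilde y=0$. It halves $y$ once for each decrement of $k$, and then adds $y$ to $\tilde y$ once for each decrement of $m$. Now $\tilde y=m2^{-k}$, and all registers have stayed in $[0,1]$. The subroutine returns along an edge that requires $z_1\le\tilde y$.

A run with score $z_1\in[0,1]$ exists exactly when $z_1\le m2^{-k}$ for all $(m,k)\in D$, that is, when $z_1\le\xi$. So the automaton has value $\xi$, and Theorem 4.1 applies. ∎

### A.4 Proofs in Section 5

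**Proof of Theorem 5.1.** Constraint (1) says that $v_i^\delta\le g_i^\delta$ at every observation of positive probability. So every feasible solution satisfies $\Gamma(v)\le\Gamma(\mathbf g)\le1/m$.

Given a coin-proof policy, replace its messages by $g_i^\delta=\lceil mv_i^\delta\rceil/m$. Then $\Gamma(\mathbf g)\le1/m$ by the Lipschitz property. In each mode, an agent's new observation is a function of his old one, so (1) follows from the tower property. The principal's utility is unchanged. Hence $W_m\ge\mathrm{OPT}$. In particular, $\mathrm{OPT}=-\infty$ if some program is infeasible.

Suppose all the programs are feasible. View their optimal solutions as probability measures on the compact space of triples $(\omega,\mathbf a,\mathbf g)$ with all $g_i^\delta\in[-1,1]$. A subsequence converges weakly to a measure $\mathbb P$. This measure has marginal $\mu$ on $\Omega$ and utility at least $\inf_mW_m$.

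By (1), each of the measures satisfies

$$\mathbb E\big[(h_i^\delta-g_i^\delta)\,\psi(s_i)\big]\le0$$

for every continuous $\psi\ge0$. The integrand is continuous, so $\mathbb P$ satisfies the same inequalities. Hence $\mathbb E[h_i^\delta\mid s_i]\le g_i^\delta$ almost surely under $\mathbb P$. Likewise, the inequalities $\mathbb E\max\{\Gamma(\mathbf g),0\}\le1/m$ give $\Gamma(\mathbf g)\le0$ almost surely under $\mathbb P$. So $\mathbb P$ is a coin-proof policy with utility at least $\inf_mW_m\ge\mathrm{OPT}$. ∎

**Proof of Theorem 5.2.** Let $m=\lceil1/\varepsilon\rceil$. In both modes the agents observe $\mathbf a$. Given his observation, an agent's expected gain therefore depends only on the pattern of the deviation and on his own new action. There are constantly many such pairs.

So the rounded messages in the previous proof can be written as tables $\tau$ indexed by these pairs, with inapplicable entries set to $0$. There are $L=(2m+1)^{O(1)}$ tables. Restrict $\mathrm{LP}_m$ to these messages. Its feasible solutions are still $\varepsilon$-coin-proof, and its value is still at least $\mathrm{OPT}$.

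The restricted program is invariant under permutations of the agents within types. Averaging over them, as in SGK's lottery policies, gives an invariant optimal solution whenever the program is feasible. An invariant solution is determined by the probabilities $y(\omega,\eta)$, where the histogram $\eta(T,a,\tau)$ counts the agents of subtype $(T,a)$ who receive $\tau$. To execute the policy, the principal draws $\eta$ given $\omega$ and then a uniformly random signal with that histogram. The condition $\Gamma(\mathbf g)\le1/m$ depends only on $\eta$, and it can be checked by $n^{O(d)}$ linear programs of constant dimension.

*Semi-private mode.* Given $\omega$ and $\eta$, the joint action is uniform among those with the profile $\rho$ of $\eta$. Given also the joint action, an agent of subtype $(T,a)$ receives $\tau$ with probability $\eta(T,a,\tau)/\rho(T,a)$. So (1) becomes

$$\sum_\omega\ \sum_{\eta\text{ with profile }\rho}y(\omega,\eta)\,\eta(T,a,\tau)\,\big(h^b_{T,a}(\rho,\omega)-\tau^b\big)\le0\tag{4}$$

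for every $\rho$, $(T,a)$, $\tau$, and applicable index $b$. Here $h^b_{T,a}$ is the corresponding gain. There are at most $(n+1)^{|\mathcal T||A|L}$ histograms, which is polynomial for fixed $\varepsilon$.

*Public mode.* All agents have the same posterior, so rounding gives the same table to all agents of a subtype. We keep only histograms of this form, and there are at most $(n+1)^{|\mathcal T||A|}L^{|\mathcal T||A|}$ of them. Since the whole signal is observed, (4) is imposed for each $\eta$ separately. The size of this program is polynomial in the input size and $1/\varepsilon$.

In either mode we output an optimal solution. If the program is infeasible, we report that no coin-proof policy exists. ∎
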